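# THREE SIMILAR SOURCES CAN RESOLVE ATTRIBUTION AMBIGUITY WHERE MANY DISSIMILAR SOURCES CANNOT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When an EEG recording is the sum of two latent components, one labeled source domain may fail to determine the target Bayes rule even if both component operators are known. We ask which *collections* of labeled sources remove this attribution ambiguity. For class-conditionally independent components with nonvanishing characteristic functions, we give an exact criterion in terms of a matrix group generated by the sources. The minimax excess risk under Oracle information is always either $0$ or $1/2$. In every dimension, three generic sources with sufficiently similar operators determine every target. Once the same operator differences are sufficiently amplified, any fixed number of sources determines only countably many targets. For random two-channel operators with condition number $\kappa$, the number of sources required has a sharp threshold at $\kappa^{1/2+o(1)}$. Finally, on a common smoothness class, three similar sources give a polynomial learning rate, while dissimilar sources admit no uniformly consistent learner.

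## 1 INTRODUCTION

Transfer without target labels depends on what the labeled domains reveal about the mechanism shared by all domains. Anonymous (2027) shows that one labeled EEG domain can reveal too little. The source records a sum of two components, the target transforms them differently, and two allocations of the same source activity can require opposite target decisions. This *attribution ambiguity* survives exact knowledge of the operators and of the target marginal.

EEG decoders are usually trained on several subjects, each of whom mixes the components differently. This suggests a further question: *which collections of labeled subjects determine the Bayes rule of a new subject?* One might expect a certain number of generic subjects to suffice, and greater diversity to help. In the nonparametric model studied here, both expectations fail.

Comparing two sources reveals the ratio of one component's characteristic function at two frequencies related by a known matrix. Chaining comparisons moves a frequency along an orbit of the group these matrices generate. If the orbit approaches the origin, where every characteristic function equals one, the component is recovered at that frequency. Small steps can be steered toward the origin. Large steps can overshoot, so that every chain escapes to infinity.

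We turn this observation into an exact criterion and show that every failure is a complete one (Section 3). We then determine how diversity affects the number of sources needed (Section 4) and give finite-sample counterparts (Section 5). The paper is theoretical, and the longer proofs are in Appendix A.

## 2 RELATED WORK

Impossibility results for domain adaptation include Ben-David et al. (2010) and Gulrajani & Hashimoto (2022). We take the additive model, the Oracle viewpoint, and Bayes conflict from Anonymous (2027), who treats one source. Positive multi-domain results typically assume sufficient variability, expressed as a rank condition (Kong et al., 2022; Ng et al., 2025). Xu et al. (2026), for example, identify dependent components from domain-specific rescalings under such a condition. These models have injective mixing maps. Ours is many-to-one, and it fails for generic operators whose variability is large.

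Kotlarski (1967) recovers independent summands from the *joint* law of two sums, whereas trials from different subjects are unpaired. Belomestny (2003) studies recovery from the law of a scalar linear form. The closest recent result is by Vandermeulen (2026): under exponential moments, $2k$ suitable projections identify a sum of $k$ product measures on $\mathbb R\times\mathbb R$. He also shows that no finite set of projections suffices for two-term mixtures without a tail condition. His case $k=1$ corresponds to $d=1$ below. We treat vector components with matrix operators and characterize all identifying configurations without a tail condition. The adverse effect of diversity has no scalar counterpart.

D'Haultfœuille & Février (2015) use group orbits for identification with discrete instruments. Our arguments also draw on dense generation near the identity (Kuranishi, 1951; Breuillard & Gelander, 2003), ping-pong (Sanov, 1947; Tits, 1972), and pointwise convergent matrix sets (Stanford & Urbano, 1994). Fuchs & Rivin (2017) prove ping-pong for pairs of random integer matrices. Our threshold lets the number of matrices grow. It is analogous to density $1/2$ for random groups (Gromov, 1993), and its proof borrows the ordering by multiplicity from Ollivier (2005). Lemma A.2 refines the convolution-quotient theorem of Ruzsa & Székely (1983).

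## 3 THE SOURCE GROUP AND AN ALL-OR-NOTHING CRITERION

**Problem setup.** A model $W$ is a law for $(J_1,J_2,Y)$, where $J_1,J_2\in\mathbb R^d$ and both labels $Y=\pm1$ have positive probability. In domain $e\in\{1,\dots,m,\mathcal T\}$ the observation is
$$X^{(e)}=L_{e,1}J_1+L_{e,2}J_2,$$
with known invertible matrices $L_{e,k}$. The first $m$ domains are labeled sources and $\mathcal T$ is the target. The $J_k$ are sensor-level contributions, as in Lemma A.2 and Experiment 1 of Anonymous (2027).

**Assumption 1.** *Given $Y$, the two components are independent and their characteristic functions have no zeros.*

The Gaussian counterexample of Anonymous (2027) satisfies this assumption. If zeros are allowed, every finite collection of sources fails for almost every target (Remark A.1).

**Oracle information.** The learner knows the operators, the law of $(X^{(e)},Y)$ for each source separately, and the law of $X^{(\mathcal T)}$. Two models are *Oracle-compatible* if these objects agree. Let $\ell_W(g)$ be the target error of a classifier $g$ minus the target Bayes error. The Bayes conflict and the minimax excess risk are
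$$C_{\rm conf}(W,W')=\inf_g\,[\ell_W(g)+\ell_{W'}(g)],\qquad \mathcal E^\star=\inf_{\hat g}\sup_W\mathbb E\,\ell_W(\hat g).$$
Here $\hat g$ ranges over randomized rules based on the Oracle information, and $W$ over models satisfying Assumption 1.

### 3.1 Reattributions Invisible in Every Source

Define
$$M_e=L_{e,2}^{-1}L_{e,1},\qquad H_e=(M_eM_1^{-1})^\top,$$
so that $H_1=I$. Fix a class, and let $\alpha,\beta$ be the conditional characteristic functions of $M_1J_1$ and $J_2$. The normalized observation $V^{(e)}=L_{e,2}^{-1}X^{(e)}$ has conditional characteristic function
$$\phi_e(t)=\alpha(H_et)\,\beta(t).\tag{1}$$
Another pair gives the same $\phi_1$ exactly when it has the form $(f\alpha,\beta/f)$. It agrees in all sources exactly when $f\circ H_e=f$ for every $e\le m$.

Let $\mathcal A$ consist of the functions on $\mathbb R^d$ that agree on each ball with the Fourier transform of some finite complex measure. This algebra of continuous functions contains all smooth functions. It is closed under conjugation, exponentiation, and linear substitution. By Wiener's lemma, it contains the reciprocal of each of its zero-free members. In particular, the ratio $f$ belongs to $\mathcal A$.

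**Definition 1 (Source group and hull).** *The source group is $\Gamma=\langle H_2,\dots,H_m\rangle\subset GL_d(\mathbb R)$. An* invariant *is a function $f\in\mathcal A$ with $f\circ w=f$ for all $w\in\Gamma$. The* hull *is*
$$\Gamma^\sharp=\{H\in GL_d(\mathbb R): f\circ H=f\text{ for every invariant }f\}.$$
*The sources are* complete *if $\Gamma^\sharp=GL_d(\mathbb R)$.*

The hull is a closed group containing $\Gamma$. If it has positive measure, it is open and hence contains $I/2$. Continuity at zero then makes every invariant constant. Thus either the sources are complete or the hull is a null set.

### 3.2 Which Targets Are Determined

**Theorem 1 (All-or-nothing criterion).**

*(a) If $H_{\mathcal T}\in\Gamma^\sharp$, the labeled source laws determine the law of $(X^{(\mathcal T)},Y)$, and $\mathcal E^\star=0$.*

*(b) Otherwise $\mathcal E^\star=1/2$. For every $\varepsilon>0$ there are Oracle-compatible models with equal priors, complementary target posteriors, Bayes error at most $\varepsilon$ in every domain, and $C_{\rm conf}\ge1-2\varepsilon$. If $H_{\mathcal T}$ fails to preserve some smooth invariant, all components can be chosen with finite moments of every order.*

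In case (b), every domain is almost perfectly decodable from its own labels, yet no transfer rule improves on a coin flip in the worst case. Since case (a) does not use the target marginal, that marginal never changes the minimax value.

The criterion can hold while attribution remains unidentified. If $m=2$ and $H_2$ rotates a plane through an irrational multiple of $\pi$, the hull contains every rotation of that plane. Isotropic Gaussian activity can nevertheless be moved between the components undetected.

Two tests make the hull computable in the cases below. Call $\Gamma$ *contracting* if every $t\ne0$ has some $w\in\Gamma$ with $|wt|<|t|$. Call a closed ball $B$ of positive radius *escaping* if every bounded set meets $wB$ for only finitely many $w\in\Gamma$.

**Lemma 1 (Two tests).** *(a) If the points whose orbits approach zero are dense, the sources are complete. This holds whenever $\Gamma$ is contracting. (b) If there is an escaping ball, then $\Gamma^\sharp=\Gamma$, and every $H\notin\Gamma$ fails to preserve some smooth invariant.*

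**Proposition 1 (An exact diversity threshold).** *Let $d=2$ and*
$$M_1=I,\qquad M_2=\begin{pmatrix}1&0\\ \rho&1\end{pmatrix},\qquad M_3=\begin{pmatrix}1&\rho\\0&1\end{pmatrix}.$$
*If $0<\rho\le2$, then $\mathcal E^\star=0$ for every target. If $\rho>2$, then $\mathcal E^\star=1/2$ for all but countably many $M_{\mathcal T}$.*

*Proof.* The group adds integer multiples of $\rho$ times either coordinate to the other.

Let $\rho\le2$. Outside countably many lines, orbits avoid the axes and the diagonals. Starting from such a point, repeatedly reduce the larger coordinate modulo $\rho$ times the smaller. This gives absolute values $z_0>z_1>\dots>0$ with $z_{i+1}\le\rho z_i/2$ for $i\ge1$. They tend to zero if $\rho<2$. If $\rho=2$ and the limit were positive, then eventually $z_{i-1}<2z_i$, so $z_{i+1}=2z_i-z_{i-1}$. The decrements would be constant and positive, which is impossible. Lemma 1(a) applies.

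Let $r=\rho/2>1$. If $|x|\le r|y|$ and $k$ is a nonzero integer, then $|x+k\rho y|\ge|k|r|y|$. The new point satisfies the same hypothesis with the coordinates exchanged. Hence an alternating word with exponents $k_1,\dots,k_j$ sends a fixed small ball around $(1,1)$ to points of norm at least $\frac12r^j\prod_i|k_i|$. This ball is escaping. ∎

## 4 SOURCE DIVERSITY AND THE NUMBER OF SOURCES

We first settle when two sources are complete.

**Proposition 2 (Two sources).** *Two sources are complete if and only if the eigenvalues of $M_2M_1^{-1}$ lie all strictly inside, or all strictly outside, the unit circle.*

Two generic sources therefore suffice for $d=1$. For $d\ge2$ they fail whenever some eigenvalues amplify and others attenuate. A third source repairs this when the differences are small.

**Theorem 2 (Similar and dissimilar sources).** *Let $d\ge2$ and $m\ge3$. For almost every tuple of indefinite symmetric matrices $S_1,\dots,S_m$, there are $0<\rho_0\le\rho_1<\infty$ such that the operators $M_e=\exp(\rho S_e)$ satisfy the following.*

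*(a) If $0<\rho<\rho_0$, the first three sources generate a contracting group. Hence $\mathcal E^\star=0$ for every target.*

*(b) If $\rho>\rho_1$, all $m$ sources together have $\Gamma^\sharp=\Gamma$. Hence $\mathcal E^\star=1/2$ for all but countably many $M_{\mathcal T}$.*

Part (a) includes targets arbitrarily far from the sources. Part (b) includes targets arbitrarily close to one of them.

Enough additional sources can overcome a fixed level of diversity. To count them, let
$$M_e^\top=U_eD_\lambda U_e',\qquad D_\lambda=\operatorname{diag}(\lambda,1,\dots,1,\lambda^{-1}),$$
where all $U_e,U_e'$ are independent and uniform on $SO(d)$. Each operator has condition number $\kappa=\lambda^2$.

**Theorem 3 (Number of random sources).** *Fix $d\ge2$ and $\varepsilon\in(0,1)$. There is a constant $C_d$ such that each of the following holds with probability tending to one as $\lambda\to\infty$.*

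*(a) If $m\ge C_d\lambda\log\lambda$, then $\Gamma$ is contracting.*

*(b) If $m=o(\lambda^{1/4})$, then $\Gamma^\sharp=\Gamma$.*

*(c) If $d=2$ and $m\le\lambda^{1-\varepsilon}$, then $\Gamma^\sharp=\Gamma$.*

The required number of sources thus grows polynomially with $\kappa$ in every dimension $d\ge2$. For two channels it is $\kappa^{1/2+o(1)}$.

## 5 FINITE-SAMPLE CONSEQUENCES

Let $\mathfrak W(b,K)$ contain the equal-prior models satisfying Assumption 1 for which, in both classes,
$$\mathbb E[|J_k|^2\mid Y]\le K,\qquad K^{-1}(1+|t|)^{-b}\le|\alpha(t)|,\,|\beta(t)|\le K(1+|t|)^{-b}.$$

Suppose $\Gamma$ is contracting. Compactness of the sphere gives a finite list of words, one of which shortens any given vector by a fixed factor. Repeatedly applying the first suitable word, one letter at a time, produces a path
$$t_0=t,\qquad t_{j+1}=H_{e_j}^{\pm1}t_j,\qquad |t_j|\le C\vartheta^j|t|,\quad\vartheta<1.\tag{2}$$
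By (1), $\alpha(H_es)/\alpha(s)=\phi_e(s)/\phi_1(s)$. Every factor of $\alpha(t)=\prod_j\alpha(t_j)/\alpha(t_{j+1})$ is therefore observable. Since $\phi_{\mathcal T}(t)=\phi_1(t)\alpha(H_{\mathcal T}t)/\alpha(t)$, relabeling the factors and enlarging $C$ and $\vartheta<1$ gives
$$\phi_{\mathcal T}(t)=\prod_{i\ge0}\phi_{e_i}(s_i)^{\pm1},\qquad e_i\le m,\quad|s_i|\le C\vartheta^i|t|.\tag{3}$$
The indices, signs, and frequencies depend only on $t$ and the operators.

The learner has three steps.

1. Insert empirical source characteristic functions into (3), using the value zero if a factor vanishes.
2. Project the result onto the complex disc of radius $K_1(1+|t|)^{-2b}$, where $K_1$ is chosen so that this disc contains $\phi_{\mathcal T}(t)$ throughout the class. Call the result $\hat\phi_{\mathcal T}(t)$.
3. Invert the Fourier transform for each class and predict the class with the larger real part.

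**Theorem 4 (Learning on a common class).**

*(a) Suppose $\Gamma$ is contracting and $b>d/4$. With $n$ independent trials per class from each source, uniformly over $\mathfrak W(b,K)$,*
$$\sup_t\mathbb E|\hat\phi_{\mathcal T}(t)-\phi_{\mathcal T}(t)|^2\le\frac Cn,\qquad \mathbb E\,\ell_W(\hat g)\le Cn^{-\frac{4b-d}{2b(d+4)}}.$$
*The constant depends only on $d,b,K$ and the operators.*

*(b) In the setting of Theorem 2(b), suppose neither $H_{\mathcal T}$ nor $-H_{\mathcal T}$ lies in $\Gamma$. For every sufficiently large $b$, there are $K,c>0$ such that every learner has worst-case expected excess risk at least $c$ over $\mathfrak W(b,K)$. This holds for any finite numbers of labeled source and unlabeled target trials. It remains true on the subclass with sub-Gaussian components of unspecified scale.*

The first bound in (a) has the order that $n$ labeled target trials would provide, although the learner uses no target data.

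## 6 DISCUSSION AND CONCLUSION

Additional subjects resolve attribution ambiguity through the group their operators generate. Its hull is exactly the set of targets that can always be decoded without calibration. Three generic similar subjects suffice for all targets, while in a highly diverse random population the number needed grows polynomially with the condition number.

The results concern two independent components and known invertible operators. Tail assumptions also matter. If every component has an exponential moment, the ratio $f$ is real analytic and its homogeneous Taylor terms are invariant. Two sources then identify the model whenever no nonempty product of eigenvalues of $H_2$, with repetition allowed, equals one. Theorem 4(b) shows that such a qualitative assumption gives no uniform learning guarantee.

We do not claim that the risk exponent in Theorem 4(a) is optimal, or that its constant stays bounded as the sources merge. The exact threshold exponent in Theorem 3 remains open for $d\ge3$.

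## REFERENCES

Anonymous. Attribution ambiguity can make target Bayes rules non-identifiable in EEG transfer. Under review at ICLR, 2027.

D. Belomestny. Constraints on distributions imposed by properties of linear forms. *ESAIM: Probability and Statistics*, 7, 2003.

S. Ben-David, T. Lu, T. Luu, and D. Pál. Impossibility theorems for domain adaptation. *AISTATS*, 2010.

E. Breuillard and T. Gelander. On dense free subgroups of Lie groups. *Journal of Algebra*, 261, 2003.

M. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

M. Coornaert, T. Delzant, and A. Papadopoulos. *Géométrie et théorie des groupes*. Springer, 1990.

X. D'Haultfœuille and P. Février. Identification of nonseparable triangular models with discrete instruments. *Econometrica*, 83, 2015.

E. Fuchs and I. Rivin. Generic thinness in finitely generated subgroups of $SL_n(\mathbb Z)$. *IMRN*, 2017.

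M. Gromov. *Asymptotic Invariants of Infinite Groups*. Cambridge University Press, 1993.

I. Gulrajani and T. Hashimoto. Identifiability conditions for domain adaptation. *ICML*, 2022.

L. Kong et al. Partial disentanglement for domain adaptation. *ICML*, 2022.

I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20, 1967.

M. Kuranishi. On everywhere dense imbedding of free groups in Lie groups. *Nagoya Mathematical Journal*, 2, 1951.

K. Mahler. On some inequalities for polynomials in several variables. *Journal of the London Mathematical Society*, 37, 1962.

I. Ng et al. A general representation-based approach to multi-source domain adaptation. *ICML*, 2025.

Y. Ollivier. *A January 2005 Invitation to Random Groups*. Ensaios Matemáticos 10, 2005.

I. Z. Ruzsa and G. J. Székely. Convolution quotients of nonnegative functions. *Monatshefte für Mathematik*, 95, 1983.

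I. N. Sanov. A property of a representation of a free group. *Doklady Akademii Nauk SSSR*, 57, 1947.

D. P. Stanford and J. M. Urbano. Some convergence properties of matrix sets. *SIAM Journal on Matrix Analysis and Applications*, 15, 1994.

J. Tits. Free subgroups in linear groups. *Journal of Algebra*, 20, 1972.

R. A. Vandermeulen. The silhouette operator: Identifiability of low-rank measures from one-dimensional projections. arXiv:2610.09687, 2026.

D. Xu, L. Parkkonen, S. Magliacane, and A. Hyvärinen. Identifying dependent components from multi-domain linear mixtures. arXiv:2610.28330, 2026.

## APPENDIX A: PROOFS

Write $\hat\nu(t)=\int e^{i\langle t,x\rangle}\nu(dx)$. A function is *Hermitian* if $f(-t)=\overline{f(t)}$. Total variation between probability laws takes values in $[0,1]$.

### A.1 Two Constructions

**Lemma A.1 (Class exchange).** *Suppose two pairs of characteristic functions give, through (1), the same source laws but different target laws $Q,Q'$. Then there are Oracle-compatible equal-prior models with complementary target posteriors, target Bayes error $(1-\mathrm{TV}(Q,Q'))/2$, and conflict $\mathrm{TV}(Q,Q')$. After translating the components, their source Bayes errors can be made arbitrarily small.*

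*Proof.* Let $W$ use the first pair in class $+1$ and the second in class $-1$. Let $W'$ do the reverse. The labeled source laws agree, and both target marginals equal $(Q+Q')/2$. The two target errors of any classifier sum to one, which gives the stated conflict.

In both models, add $Yv$ to $M_1J_1$ and subtract $YH_{\mathcal T}^\top v$ from $J_2$. The target is unchanged, and $V^{(e)}$ moves by $Y(H_e-H_{\mathcal T})^\top v$. Since $Q\ne Q'$, no source has $H_e=H_{\mathcal T}$. A large multiple of a generic $v$ therefore makes every source Bayes error small. ∎

For such a pair, every Oracle-based rule has expected excess risk at least $C_{\rm conf}/2$ in one of the two models.

The next lemma turns an invariant into a ratio of characteristic functions while controlling finitely many of their values. For a finite sum $P(x)=\sum_\omega c_\omega e^{-i\langle\omega,x\rangle}$, put $P_f(x)=\sum_\omega f(\omega)c_\omega e^{-i\langle\omega,x\rangle}$.

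**Lemma A.2 (Realization).** *Let $f\in\mathcal A$ be Hermitian with $f(0)=1$. Suppose $c_0=1$, all $c_\omega\ge0$, $P\ge0$, and $\inf P_f>0$. For every $\eta\in(0,1)$ there is an everywhere positive characteristic function $\alpha$ such that $f\alpha$ is a characteristic function and $|\alpha(\omega)-c_\omega|\le\eta$ at each frequency of $P$. If $f$ is smooth, both laws can have all moments finite.*

*Proof.* **Step 1: A slowly varying envelope.** Choose a finite measure $\nu$ with $\hat\nu=f$ on a centered ball containing every cube $\omega+[-1,1]^d$. Since $f$ is Hermitian, we may replace $\nu$ by its real part. Put $\delta=\inf P_f/\sum_\omega c_\omega$.

For $0<r<1$, take a Schwartz probability density whose transform is nonnegative and supported in $[-r,r]^d$. Convolve it with $\prod_i\frac r2e^{-r|x_i|}$ to obtain $h_r$. Then $\hat h_r$ has the same two properties, and $h_r(x-y)\le e^{r\|y\|_1}h_r(x)$. Consequently,
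$$|h_r(x-y)-h_r(x)|\le\min(1,r\|y\|_1)\,[h_r(x-y)+h_r(x)].$$
Let $\tau(dy)=\min(1,r\|y\|_1)|\nu|(dy)$, let $\check\tau$ be its reflection, and set
$$\sigma=(\tau+\check\tau+\|\tau\|\delta_0)/\delta,$$
where $\|\cdot\|$ denotes total mass and $\delta_0$ is the point mass at zero. Then
$$\int|h_r(x-y)-h_r(x)|\,|\nu|(dy)\le\delta\,(h_r*\sigma)(x).$$
By dominated convergence, $\|\sigma\|<1$ for small $r$. Also take $r$ smaller than every sup-norm distance between distinct frequencies. Define the probability density
$$g=(1-\|\sigma\|)\sum_{n\ge0}h_r*\sigma^{*n}.$$
Summing the preceding inequality gives
$$\int|g(x-y)-g(x)|\,|\nu|(dy)\le\delta\,(g*\sigma)(x)\le\delta g(x).\tag{4}$$
Since $\sigma$ is symmetric, $\hat g=(1-\|\sigma\|)\hat h_r/(1-\hat\sigma)$ is nonnegative. It is supported in $[-r,r]^d$.

**Step 2: Positivity of both laws.** Let $p=Pg\ge0$. Then $\hat p(t)=\sum_\omega c_\omega\hat g(t-\omega)\ge0$ and $\hat p(\omega)=c_\omega$. In particular, $p$ is a probability density. Moreover,
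$$(\nu*p)(x)=\sum_\omega c_\omega e^{-i\langle\omega,x\rangle}\int e^{i\langle\omega,y\rangle}g(x-y)\,\nu(dy).$$
By (4), this real function differs from $P_f(x)g(x)$ by at most $\delta g(x)\sum_\omega c_\omega$. It is therefore nonnegative. Its transform is $f\hat p$, so $f\hat p$ is a characteristic function.

**Step 3: Removing zeros.** For each $u\ne0$, apply Steps 1–2 to $1+a\cos\langle u,x\rangle$ with $0<a<1/\max(1,|f(u)|)$. This gives a density $p_u$ with $\hat p_u\ge0$, $\hat p_u(u)>0$, and $f\hat p_u$ a characteristic function. Countably many of the open sets $\{\hat p_{u_j}>0\}$ cover $\mathbb R^d$. For positive weights $a_j$ summing to one,
$$\alpha=(1-\eta)\hat p+\eta\sum_ja_j\hat p_{u_j}$$
has the required properties.

If $f$ is smooth, take $\nu$ with a Schwartz density. Then $\sigma$ has all moments finite. So does $g$, because $\int|x|^qd\sigma^{*n}\le n^q\|\sigma\|^{n-1}\int|x|^qd\sigma$ for $q\ge1$. Hence so do $p$ and $\nu*p$. Weights $a_j$ that decrease sufficiently fast preserve this in both mixtures. ∎

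### A.2 Proof of Theorem 1

For (a), two models with the same source laws have the same priors. In each class they are related by $(\alpha,\beta)\mapsto(f\alpha,\beta/f)$ for an invariant $f$. Their target characteristic functions have ratio $f(H_{\mathcal T}t)/f(t)=1$.

For (b), we amplify a discrepancy at one frequency into nearly singular target laws, using Riesz products.

**Step 1: Equivalent frequencies.** Let $\mathcal B$ be the algebra of invariants, or of smooth invariants when proving the moment statement. Write $s\sim t$ if all members of $\mathcal B$ agree at $s$ and $t$. The classes are closed, and $s\sim t$ implies $as\sim at$ for real $a$. It follows that
$$v\not\sim0\ \text{ and }\ av\sim a'v\quad\Longrightarrow\quad|a|=|a'|.\tag{5}$$
Indeed, $|a|<|a'|$ would give $v\sim(a/a')^nv\to0$. By hypothesis there is a $t_0$ with $u_0:=H_{\mathcal T}t_0\not\sim t_0$.

**Step 2: Prescribing an invariant.** Fix $N$. For $j\in\{-1,0,1\}^N$, let $n_\pm(j)$ count the entries equal to $\pm1$, and let $|j|=n_+(j)+n_-(j)$. We claim that for generic $\theta\in\mathbb R^N$ there is a Hermitian $\psi\in\mathcal B$ such that, for all $j$,
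$$\psi((j\cdot\theta)u_0)=n_+(j)\zeta_1+n_-(j)\bar\zeta_1,\qquad\psi((j\cdot\theta)t_0)=n_+(j)\zeta_2+n_-(j)\bar\zeta_2.\tag{6}$$
Here $(\zeta_1,\zeta_2)$ is one of $(i\pi/2,-i\pi/2)$, $(\log2,0)$, and $(0,\log2)$.

A unital algebra interpolates arbitrary values at finitely many points that it separates. Replacing $\psi(t)$ by $[\psi(t)+\overline{\psi(-t)}]/2$ preserves (6). It therefore suffices to check that (6) assigns equal values to equivalent points. Take $\theta$ so that the numbers $j\cdot\theta$ are distinct.

Suppose first that $u_0\sim-t_0$. Then $t_0\not\sim-t_0$, and hence $t_0\not\sim0$. By (5), distinct multiples of $t_0$ are inequivalent. The only identifications are $(j\cdot\theta)u_0\sim(-j\cdot\theta)t_0$, and the choice $(i\pi/2,-i\pi/2)$ respects them.

Otherwise $u_0\not\sim\pm t_0$. Name the two vectors $v,v'$ so that $v\not\sim0$. Assign $\zeta=\log2$ to $v$ and $\zeta=0$ to $v'$. By (5), the prescription is consistent on each line separately.

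An identification $(j\cdot\theta)v\sim(j'\cdot\theta)v'$ with $j\ne0$ forces $j'\ne0$ and $v'\sim cv$, where $c=(j\cdot\theta)/(j'\cdot\theta)$. By (5), $v$ and $v'$ determine $|c|$, and $|c|\ne1$. The identification thus places $\theta$ on one of the finitely many proper hyperplanes $(j\pm|c|j')\cdot\theta=0$. Avoiding them proves the claim.

**Step 3: Separating the target laws.** Put $f=e^\psi$ and
$$P^v(x)=\prod_{i=1}^N\left(1+\tfrac13\cos\langle\theta_iv,x\rangle\right).$$
The coefficient of $P^v$ at $(j\cdot\theta)v$ is $6^{-|j|}$. By (6), $(P^{u_0})_f$ and $(P^{t_0})_{1/f}$ are products of the same form, with shifted phases and amplitudes at most $2/3$. Both are bounded below by $3^{-N}$.

Apply Lemma A.2 to $(f,P^{u_0})$ and $(1/f,P^{t_0})$, obtaining $\alpha$ and $\beta$. The zero-free pairs $(\alpha,\beta)$ and $(f\alpha,\beta/f)$ agree in all sources. As $\eta\to0$, their target laws satisfy
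$$\hat Q((j\cdot\theta)t_0)\to36^{-|j|},\qquad\hat Q'((j\cdot\theta)t_0)\to(z/36)^{|j|},$$
where $z=e^{\zeta_1-\zeta_2}\in\{-1,\frac12,2\}$.

Under either law, the variables $\cos\langle\theta_it_0,V\rangle$ therefore have pairwise covariances tending to zero. Their average has variance at most $1/N+o(1)$. Its limiting means, $1/36$ and $z/36$, differ by at least $1/72$. Chebyshev's inequality gives
$$\mathrm{TV}(Q,Q')\ge1-2\cdot144^2/N-o(1).$$
Take $N$ large, then $\eta$ small, and apply Lemma A.1. This gives the required models and $\mathcal E^\star\ge1/2$. A coin flip gives the reverse inequality. ∎

**Remark A.1 (Zeros cannot be allowed).** Suppose $H_{\mathcal T}\ne\pm H_e$ for all sources. Choose $t_0$ with $H_{\mathcal T}t_0\ne\pm H_et_0$ for all $e\le m$. For small $r$, let $\alpha$ and $\beta_\pm$ be the transforms of the densities $(1+\cos\langle H_{\mathcal T}t_0,x\rangle)h_r(x)$ and $(1\pm\cos\langle t_0,x\rangle)h_r(x)$. The difference $\beta_+-\beta_-$ is supported near $\pm t_0$, where $\alpha\circ H_e$ vanishes for every source. Since $\alpha(H_{\mathcal T}t_0)=1/2$, the target laws differ, and Lemma A.1 gives positive conflict.

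### A.3 Proofs of Lemma 1 and Proposition 2

**Lemma 1.** An invariant equals $f(0)$ at every point whose orbit approaches zero. If these points are dense, it is constant. For a contracting group, (2) shows that every orbit approaches zero. This proves (a).

For (b), let $B$ be escaping and $H\notin\Gamma$. Choose $t_0$ in the interior of $B$, outside the countably many proper subspaces $\ker(H-w)$, $w\in\Gamma$. The orbit of $Ht_0$ meets $B$ in a finite set that omits $t_0$. Take a smooth $\chi\ge0$ supported in $B$ that vanishes on this set and has $\chi(t_0)=1$. The sum
$$\psi(t)=\sum_{w\in\Gamma}\chi(w^{-1}t)\tag{7}$$
is locally finite, so it is a smooth invariant. It satisfies $\psi(t_0)\ge1$ and $\psi(Ht_0)=0$. ∎

**Proposition 2.** If the spectrum lies strictly on one side of the circle, the powers of $H_2$ or $H_2^{-1}$ tend to zero, and Lemma 1(a) applies.

For the converse, each eigenvalue $\mu$ has a nonzero linear map $l_\mu:\mathbb R^d\to\mathbb C$ with $l_\mu\circ H_2=\mu l_\mu$. If $|\mu|=1$, then $|l_\mu|^2$ is a nonconstant invariant. If $|\mu|>1>|\mu'|$, choose $a>0$ with $|\mu||\mu'|^a=1$. The function $q=|l_\mu||l_{\mu'}|^a$ is preserved by $H_2$, is unbounded, and is smooth where positive. Composing it with a nonzero smooth function supported in $[1,2]$ gives a nonconstant smooth invariant. ∎

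### A.4 Proof of Theorem 2

**Small differences.** Put $A=S_2-S_1$ and $A'=S_3-S_1$, and work in an orthonormal eigenbasis of $A$. For almost every tuple, the eigenvalue differences $\mu_i-\mu_j$, $i\ne j$, are distinct and nonzero, and all off-diagonal entries of $A'$ are nonzero. Let $E_{ij}$ denote the matrix units. The iterated commutators are
$$\operatorname{ad}_A^nA'=\sum_{i\ne j}(\mu_i-\mu_j)^nA'_{ij}E_{ij},\qquad n\ge1.$$
By Vandermonde inversion, their span contains every $E_{ij}$ with $i\ne j$. The closed group generated by all $e^{sA}$ and $e^{sA'}$ therefore contains $SL_d(\mathbb R)$.

Since $d\ge2$, each unit vector is sent to norm less than $1/2$ by some finite product of these exponentials. By compactness, finitely many products serve for all unit vectors. Now $H_2=I+\rho A+O(\rho^2)$, so $H_2^{\lfloor s/\rho\rfloor}\to e^{sA}$ as $\rho\to0$. The same holds for $H_3$ and $A'$. For small $\rho$, each of the finitely many products is thus within $1/2$ in operator norm of an element of $\langle H_2,H_3\rangle$. This proves (a).

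**Large differences.** Call the $2m$ matrices $(M_e^\top)^{\pm1}$ *letters*. Every element of $\Gamma$ is a reduced word in them. Write $|w|$ for word length.

**Lemma A.3 (Ping-pong).** *Let $0<\eta\le1$. Suppose each letter has the form $s=\lambda_s(u_sv_s^\top+E_s)$, with unit vectors $u_s,v_s$, $\lambda_s\ge5/\eta$, and $\|E_s\|\le\eta^2/10$. Suppose $|\langle v_{s'},u_s\rangle|\ge\eta$ whenever $s'\ne s^{-1}$, and some unit vector $t_0$ has $|\langle v_s,t_0\rangle|\ge\eta$ for all $s$. Then every reduced word satisfies*
$$|wt|\ge2^{|w|}|t|\qquad\text{whenever }|t-t_0|\le\eta/5.\tag{8}$$

*Proof.* Call $x\ne0$ admissible for $s$ if $|\langle v_s,x\rangle|\ge\eta|x|/2$. In that case $sx=\lambda_s\langle v_s,x\rangle(u_s+z)$ with $|z|\le\eta/5$, so $|sx|\ge2|x|$. Since $(\eta-\eta/5)/(1+\eta/5)\ge\eta/2$, the vector $sx$ is admissible for every $s'\ne s^{-1}$. By the same inequality, $t$ is admissible for every letter. Induction gives (8). ∎

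For $s=\exp(\pm\rho S_e)$, let $u_s=v_s$ be the top eigenvector of $\pm S_e$, and let $\lambda_s=\|s\|$. For almost every tuple, the top eigenvalues are simple and the required inner products are nonzero. Choose $t_0$ and $\eta$ accordingly, independently of $\rho$. As $\rho\to\infty$, simplicity gives $E_s\to0$ and indefiniteness gives $\lambda_s\to\infty$. Thus (8) supplies an escaping ball, proving (b). ∎

### A.5 Proof of Theorem 3

Write $N_e=M_e^\top$. Then $N_{e'}^{-1}N_e=H_{e'}^{-1}H_e\in\Gamma$.

**Part (a).** We have $|D_\lambda v|<|v|$ exactly when $\lambda|v_1|<|v_d|$. A uniform unit vector satisfies $|v_1|\le1/(8\lambda)$ and $|v_d|\ge1/2$ with probability at least $c_d/\lambda$. In that event, $D_\lambda$ shortens every vector within $1/(8\lambda)$ of $v$. The same argument applies to $D_\lambda^{-1}$ with the two coordinates exchanged.

Take a net of this mesh on the sphere, with at most $(24\lambda)^d$ points. Except with probability $2(24\lambda)^de^{-c_dm/\lambda}$, every nonzero vector is shortened by some $N_e$ and by some $N_{e'}^{-1}$. Applying one and then the other shows that $\Gamma$ is contracting.

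**Part (b).** Each letter has the form in Lemma A.3 with $\lambda_s=\lambda$ and $\|E_s\|\le1/\lambda$. For $s'\ne s^{-1}$, the vectors $v_{s'}$ and $u_s$ are independent and uniform. Take $\eta=\sqrt{10/\lambda}$ and any fixed $t_0$. The hypotheses fail with probability $O_d(m^2\eta)=o(1)$.

**Part (c).** Pairwise ping-pong is no longer available, so we control cancellation in longer words.

**Step 1: Words of bounded length.** Fix $\ell_0$. We show that, with probability tending to one,
$$\|w\|\ge\lambda^{\varepsilon|w|/4}\qquad\text{for every reduced word with }|w|\le\ell_0.\tag{9}$$
Write $N_e=R(a_e)D_\lambda R(b_e)$, where $R$ denotes rotation and the angles are independent and uniform. A *pattern* is a reduced word of length $\ell\le\ell_0$ in abstract symbols $1,\dots,k$ and their inverses. Number the symbols so that their multiplicities, counting both signs, satisfy $n_1\ge\dots\ge n_k\ge1$. There are finitely many patterns. Every nonempty word in (9) arises from one by substituting distinct sources $e_1,\dots,e_k$.

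Let $p$ be the $(1,1)$ entry of the word. Then $|p|$ is the modulus of a polynomial in the variables $e^{2ia_{e_j}}$ and $e^{2ib_{e_j}}$, of degree at most $n_j$ in each. The coefficient of $\lambda^\ell$ in $p$ is a product of the inner products $\langle v_{s'},u_s\rangle$ for consecutive letters and two coordinate factors. No factor vanishes identically, because the word is reduced. Hence $\sup|p|\ge c\lambda^\ell$ for large $\lambda$.

Mahler (1962) shows that a polynomial $q$ with partial degrees $d_i$ satisfies $\sup|q|\le2^{\sum d_i}\exp(\mathbb E\log|q|)$ on the unit torus. Therefore
$$F_0:=\mathbb E\log|p|\ge\ell\log\lambda-C,\tag{10}$$
where $C$ depends only on $\ell_0$.

Let $h$ be a nonzero univariate polynomial of degree at most $n$, let $z$ be uniform on the unit circle, and let $0<\tau<1$. Factoring $h$ and applying Jensen's formula and Hölder's inequality gives
$$\mathbb E\exp\left[\frac\tau n\big(\mathbb E\log|h|-\log|h(z)|\big)\right]\le C_\tau:=\sup_{r\in\mathbb C}\mathbb E\left(\frac{|z-r|}{\max(1,|r|)}\right)^{-\tau}<\infty.\tag{11}$$

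Let $F_j$ be the conditional expectation of $\log|p|$ given the angles of $e_1,\dots,e_j$. Put $\xi_j=(F_{j-1}-F_j)/n_j$. Reveal the two angles of $e_j$ in turn. For each, use convexity to move the average over unrevealed angles outside the exponential, and apply (11). This gives
$$\mathbb E[e^{\tau\xi_j}\mid\text{angles of }e_1,\dots,e_{j-1}]\le C_\tau^2.$$
The partial sums $Z_j=\xi_1+\dots+\xi_j$ consequently satisfy
$$\Pr\{Z_j>j(1-\varepsilon/2)\log\lambda\}\le C_\tau^{2j}\lambda^{-j\tau(1-\varepsilon/2)}.$$

Choose $\tau$ with $\tau(1-\varepsilon/2)>1-\varepsilon$. For a given pattern, $Z_j$ depends only on $e_1,\dots,e_j$, for which there are at most $\lambda^{j(1-\varepsilon)}$ choices. With probability tending to one, none of these events occurs for any pattern, any $j$, or any choice. Setting $n_{k+1}=0$ and summing by parts,
$$F_0-\log|p|=\sum_j(n_j-n_{j+1})Z_j\le(1-\varepsilon/2)\,\ell\log\lambda.$$
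Together with (10), this proves (9).

**Step 2: All words.** The group $SL_2(\mathbb R)$ acts on the hyperbolic plane with $\operatorname{dist}(o,wo)=2\log\|w\|$, where $o$ is the point fixed by rotations. Divide the metric by $2\log\lambda$. For large $\lambda$ the resulting space is $1$-hyperbolic.

We use the local-to-global theorem for quasi-geodesics (Coornaert et al., 1990, Chapter 3). For each $c\in(0,1]$, it provides $\ell_0,c',C'>0$ with the following property. In any geodesic $1$-hyperbolic space, a sequence satisfying
$$c|i-j|\le\operatorname{dist}(x_i,x_j)\le|i-j|\qquad\text{for }|i-j|\le\ell_0$$
satisfies $\operatorname{dist}(x_i,x_j)\ge c'|i-j|-C'$ for all $i,j$.

Take $c=\varepsilon/4$, and use this $\ell_0$ in (9). Applying the theorem to the prefixes of reduced words shows that $w\mapsto wo$ is a quasi-isometric embedding of the free group on $N_1,\dots,N_m$.

**Step 3: An escaping ball.** A quasi-isometric embedding between proper geodesic hyperbolic spaces induces a topological embedding of their boundaries (Bridson & Haefliger, 1999, Theorem III.H.3.9). The accumulation set $\Lambda$ of the orbit of $o$ is therefore compact and totally disconnected. In particular, it is a proper subset of the boundary circle $\mathbb P^1(\mathbb R)$. Choose a closed ball $B\not\ni0$ whose directions avoid $\Lambda$.

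By the singular value decomposition, $w^{-1}o$ lies on the ray from $o$ to the line most contracted by $w$. For all but finitely many $w$, this line is thus at an angle bounded below from every direction in $B$. For those $w$, we have $|wt|\ge c''\|w\|$ on $B$, with $c''>0$ fixed. Since $\|w\|\to\infty$ with word length, $B$ is escaping. Lemma 1(b) completes the proof. ∎

### A.6 Proof of Theorem 4

**Part (a).** True and empirical characteristic functions are Lipschitz and equal one at zero, so the products in (3) converge absolutely. Let $r_i=\hat\phi_{e_i}(s_i)/\phi_{e_i}(s_i)-1$ and $S=\sum_i|r_i|$. The variance of $e^{i\langle s,V^{(e)}\rangle}$ is at most $C\min(1,|s|^2)$. Also, $|\phi_e(s)|\ge c(1+|s|)^{-2b}$. Minkowski's inequality and the geometric bound in (3) give
$$(\mathbb ES^2)^{1/2}\le\frac C{\sqrt n}\sum_i\min(1,|s_i|)(1+|s_i|)^{2b}\le\frac{C'(1+|t|)^{2b}}{\sqrt n}.$$

If $S\le1/2$, the product has relative error at most $e^{2S}-1\le4S$, and projection cannot increase its error. If $S>1/2$, the projected estimate errs by at most the diameter of the disc. In both cases the error is at most $4SK_1(1+|t|)^{-2b}$. Hence
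$$\mathbb E|\hat\phi_{\mathcal T}(t)-\phi_{\mathcal T}(t)|^2\le C\min\{n^{-1},(1+|t|)^{-4b}\}.$$

By Plancherel's theorem, each estimated class density has expected $L^2$ error at most $C\delta_n$, where $\delta_n=n^{-(4b-d)/(8b)}$. On a ball of radius $R$, the plug-in excess risk is at most the sum of the $L^1$ density errors there. The complement has probability at most $C/R^2$. Thus
$$\mathbb E\,\ell_W(\hat g)\le C(R^{d/2}\delta_n+R^{-2}).$$
Taking $R=\delta_n^{-2/(d+4)}$ proves (a).

**Part (b).** Apply construction (7) to the group $\pm\Gamma$ and the ball $B$ in (8). It gives a real, even, smooth invariant $\psi$ with $\psi\circ H_{\mathcal T}\ne\psi$. By (8), $\psi$ vanishes near zero.

At any point, the number of nonzero terms in (7) is at most the number of $w$ with $wB\cap B\ne\varnothing$. This number is finite, so $\psi$ is bounded. If $t\in\pm wB$, then (8) gives $2^{|w|}\le2|t|$. Hence $\|w^{-1}\|\le(2|t|)^a$ for a constant $a$ depending on the operators. Derivatives of $\psi$ of order $j$ are therefore $O((1+|t|)^{aj})$.

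Take $b>d+a(d+3)$ and
$$\alpha(t)=\beta(t)=\tfrac12(1+|t|^2)^{-b/2}+\tfrac12(1+|t|)e^{-|t|}.$$
This is an equal mixture of a Gaussian with gamma-distributed variance and a Student law with density proportional to $(1+|x|^2)^{-(d+3)/2}$. It has finite variance and density at least $c(1+|x|)^{-d-3}$.

As $\delta\to0$, all derivatives of $\alpha(e^{\pm\delta\psi}-1)$ up to order $d+3$ have $L^1$ norm $O(\delta)$. The inverse transforms of these two functions are thus real, integrate to zero, and are bounded by $O(\delta)(1+|x|)^{-d-3}$. For small $\delta$, both $\alpha e^{\delta\psi}$ and $\beta e^{-\delta\psi}$ are therefore characteristic functions of laws with finite variance.

The pairs $(\alpha,\beta)$ and $(\alpha e^{\delta\psi},\beta e^{-\delta\psi})$ agree in every source and differ in the target. Lemma A.1, without translation, gives Oracle-compatible models in some $\mathfrak W(b,K)$ with positive conflict. Their samples have identical laws, so the claim holds with $c=C_{\rm conf}/2$.

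Finally, multiply each component density by $e^{-|x|^2/(2R^2)}$ and renormalize. The resulting components are sub-Gaussian. Up to a normalizing factor tending to one, each positive characteristic function is convolved with a Gaussian of covariance $R^{-2}I$. The inequality $1+|t+z|\le(1+|t|)(1+|z|)$ shows that the two-sided bounds persist uniformly for large $R$, after enlarging $K$. The second moments also remain bounded.

These models converge to the original pair in total variation as $R\to\infty$. For any fixed learner and sample sizes, the expected excess risks converge as well. The same lower bound therefore holds on the sub-Gaussian subclass. ∎
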